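\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\T}{\mathsf{T}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\dm}{d_{\max}}

\title{A Short Proof of the Distributed Solver Bounds for\\ Symmetric Diagonally Dominant Linear Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the running-time bounds of Tutunov, Bou Ammar and Jadbabaie for solving a symmetric diagonally dominant system on its own graph. As in their work, the network is synchronous, each of the $n$ nodes holds one equation, and real arithmetic is exact and has unit cost. Orthogonalizing the equations solves any consistent system of this kind exactly in $\mathcal{O}(n^2)$ time steps, which implies their full communication bound. If the nodes are given the condition number $\kappa$, as their algorithms also require, a choice between orthogonalization and damped Jacobi iteration yields an $\epsilon$-close solution in $\mathcal{O}(\min\{n^2,\dm\kappa\log\frac1\epsilon\})$ time steps, where $\dm$ is the maximal degree and $\epsilon\in(0,\frac12]$. This implies their R-Hop bound for every $R\ge1$. Messages pass only between neighbors, and no inverse chain or matrix power is computed.
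\end{abstract}

\section{Introduction}
Linear systems with a symmetric diagonally dominant (SDD) matrix arise in the discretization of elliptic equations, in network flow problems and in learning on graphs.

On a single processor, they can be solved approximately in nearly linear time by the method of Spielman and Teng~\cite{ST}. Koutis, Miller and Peng~\cite{KMP} and Kelner et al.~\cite{KOSZ} later found simpler and faster methods. In the parallel setting, Peng and Spielman~\cite{PS} reached nearly linear work and polylogarithmic depth by means of approximate inverse chains.

In the distributed setting, each equation is stored at its own node. Tutunov, Bou Ammar and Jadbabaie~\cite{TBJ} adapted the chains of~\cite{PS} to this setting and proved two theorems for positive definite SDD matrices with non-positive off-diagonal entries. In the notation of Section~\ref{sec:def}, they obtain an $\epsilon$-close solution in
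\begin{align}
&\mathcal{O}\Big(n^2\log\kappa\,\log\frac1\epsilon\Big) &&\text{time steps with full communication,}\label{eq:full}\\
&\mathcal{O}\Big(\Big(\frac{\alpha\kappa}{R}+\alpha R\dm\Big)\log\frac1\epsilon\Big) &&\text{time steps with R-Hop communication.}\label{eq:hop}
\end{align}
Their extended paper~\cite{TBJ2} proves the same bounds in the same way. Later solvers for the CONGEST model~\cite{Forster,Anag} address a different measure, the number of communication rounds. The finite-time solver of Gade, Liu and Vaidya~\cite{GLV} collects the normal equations and inverts them locally, at a cost of order $n^3$ operations.

\medskip
\noindent\textbf{Contributions:} We prove (\ref{eq:full}) and (\ref{eq:hop}) from first principles, in the synchronous unit-cost model of~\cite{TBJ}, for all consistent SDD systems and with 1-Hop messages only. The proof has three steps.
\begin{enumerate}
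\item Gram--Schmidt orthogonalization solves the system exactly in $\mathcal{O}(n^2)$ time steps. This already gives (\ref{eq:full}).
\item Given $\kappa$, damped Jacobi iteration finds an $\epsilon$-close solution in $\mathcal{O}(\dm\kappa\log\frac1\epsilon)$ time steps.
\item If $R\dm\le n$, the first term of (\ref{eq:hop}) pays for Jacobi iteration. Otherwise the second term pays for orthogonalization.
\end{enumerate}
Both solvers are classical. Direct methods on message-passing machines were studied by Ipsen, Saad and Schultz~\cite{ISS} for Gaussian elimination and by O'Leary and Whitman~\cite{OW} for Gram--Schmidt. Distributed Jacobi iteration is treated in~\cite{BT}, and our convergence estimate is the usual one for gradient descent~\cite{Polyak}. Our contribution is the observation that these two methods imply the theorems of~\cite{TBJ}, through the case distinction in the third step. We have not seen it made elsewhere.

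\section{Problem Definition \& Notation}\label{sec:def}
We study the system
\[
Mx=b,
\]
where $M\in\mathbb{R}^{n\times n}$ is nonzero and SDD, that is, symmetric with $M_{kk}\ge\sum_{j\ne k}|M_{kj}|$ for every $k$. The system is assumed \emph{consistent}: $b$ lies in the range of $M$. This covers the positive definite matrices of~\cite{TBJ} with arbitrary $b$, and also graph Laplacians. Since $M$ is symmetric, exactly one solution lies in the range of $M$, and we call it $x^\star$.

\begin{definition}
Put $\|u\|_M^2=u^\T Mu$. A vector $\tilde x$ is an \emph{$\epsilon$-close solution} if $\|x^\star-\tilde x\|_M\le\epsilon\|x^\star\|_M$.
\end{definition}

The graph $\G$ has nodes $v_1,\dots,v_n$, and distinct nodes $v_k,v_j$ are neighbors when $M_{kj}\ne0$. Its maximal degree is $\dm$, which we take to be $1$ if there are no edges. The condition number is $\kappa=\lambda_{\max}/\lambda_{\min}$, the ratio of the largest to the smallest nonzero eigenvalue of $M$. For an integer $R\ge1$, the bound used in~\cite{TBJ} for the size of an R-Hop neighborhood is
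\[
\alpha=\min\{n,\;1+\dm+\dots+\dm^R\}.
\]
Each of the $R$ nonconstant terms of the sum is at least $\dm$, so
\begin{equation}\label{eq:alpha}
\alpha\ge\min\{n,R\dm\}.
\end{equation}
In running times, $\log z$ stands for $\max\{1,\log_2z\}$.

\subsection{Problem Definition}
Node $v_k$ knows $n$, its index $k$, its neighbors, the $k$th row of $M$ and the entry $b_k$. It must output the $k$th coordinate of an $\epsilon$-close solution. The nodes share a clock. In one time step a node may perform a constant number of exact arithmetic operations and comparisons, announce one number to its neighbors, and read one number that a neighbor announced earlier. Nodes are notified of announcements and may read them later. This accounting is at least as strict as that of~\cite{TBJ}, which charges for arithmetic but lets whole rows cross the network in $\operatorname{diam}(\G)$ steps.

Communication is \emph{R-Hop} if messages are exchanged only between nodes at distance at most $R$. Ours is 1-Hop, and hence R-Hop for every $R\ge1$. As in~\cite{TBJ}, information may travel farther through repeated exchanges.

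In the proofs we take $\G$ to be connected with $n\ge2$. The Appendix reduces the general case to this one.

\section{Background}
\subsection{Standard Splittings \& Inequalities}
\begin{definition}
The \emph{standard splitting} of $M$ is $M=D-A$, where $D$ is the diagonal part of $M$. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite.
\end{definition}

Every node has a neighbor, so $D$ has a positive diagonal. We need three familiar inequalities, and only for the R-Hop bound. The second is used for a similar purpose in~\cite[Proposition~5.3]{PS}.

\begin{lemma}\label{lem:basic}
\textup{(1)} $0\preceq M\preceq2D$, \quad\textup{(2)} $D\preceq\lambda_{\max}I$, \quad\textup{(3)} $\lambda_{\min}M\preceq M^2$.
\end{lemma}
\begin{proof}
Symmetry and diagonal dominance give $|u^\T Au|\le\sum_{k,j}|A_{kj}|\,(u_k^2+u_j^2)/2\le u^\T Du$, which is (1). Each $D_{kk}$ is a Rayleigh quotient of $M$, which gives (2). Each eigenvalue of $M$ is zero or at least $\lambda_{\min}$, which gives (3).
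\end{proof}

\subsection{The Inverse Chain Solver}
For comparison, we recall the proof in~\cite{TBJ}. It shows that the matrices $D(D^{-1}A)^{2^i}$ define an approximate inverse chain, and determines the length of the chain from $\kappa$ by a spectral estimate. A forward and a backward pass along the chain give a crude inverse of $M$, which preconditioned Richardson iteration then refines. The matrix powers are computed across the network, by one procedure for (\ref{eq:full}) and by another for (\ref{eq:hop}). The guarantees for the chain and for the refinement are quoted from~\cite{PS}. None of these steps is used below.

\section{Distributed SDD Solver}\label{sec:exact}
We begin with the full communication bound, which is Theorem~1 of~\cite{TBJ}.

\begin{theorem}\label{thm:one}
Let $Mx=b$ be a consistent SDD system. In the model of Section~\ref{sec:def}, a deterministic algorithm with 1-Hop communication computes $x^\star$ exactly in $\mathcal{O}(n^2)$ time steps. In particular, for every $\epsilon\in(0,\frac12]$ it computes an $\epsilon$-close solution in $\mathcal{O}(n^2\log\kappa\log\frac1\epsilon)$ time steps.
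\end{theorem}

\subsection{``Exact'' Distributed Solver}
In Algorithm~\ref{alg:orth}, node $v_k$ keeps one equation $a_k^\T x=\beta_k$. The nodes take turns broadcasting their equations, and each later node makes its own equation orthogonal to the one it receives.

\begin{algorithm}[ht]
\caption{OrthSolve, at node $v_k$}\label{alg:orth}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $a_k\gets$ the $k$th row of $M$;\quad $\beta_k\gets b_k$;\quad $\tilde x_k\gets0$
\For{phase $p=1$ to $n$}
  \State obtain $(a_p,\beta_p)$, which $v_p$ broadcasts through $\G$
  \If{$a_p\ne0$}
    \State $\tilde x_k\gets\tilde x_k+\dfrac{\beta_p}{a_p^\T a_p}\,[a_p]_k$\label{line:x}
    \State \textbf{if} $k>p$ \textbf{then} $(a_k,\beta_k)\gets(a_k,\beta_k)-\dfrac{a_k^\T a_p}{a_p^\T a_p}\,(a_p,\beta_p)$\label{line:gs}
  \EndIf
\EndFor
\State \textbf{return} $\tilde x_k$
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Analysis of Algorithm~\ref{alg:orth}:} We check the output first and the running time second.

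\begin{lemma}\label{lem:correct}
Algorithm~\ref{alg:orth} returns $\tilde x=x^\star$.
\end{lemma}
\begin{proof}
Line~\ref{line:gs} subtracts a multiple of one equation from another. It therefore preserves the identities $a_k^\T x^\star=\beta_k$ and the span of $a_1,\dots,a_n$, which is the range of $M$. Phase $p$ makes every $a_k$ with $k>p$ orthogonal to $a_p$. Later phases keep this property, since they leave $a_p$ unchanged and only combine vectors orthogonal to it. Thus the nonzero broadcast vectors form an orthogonal basis of the range of $M$. Expanding $x^\star$ in this basis gives
\[
x^\star=\sum_{p:\,a_p\ne0}\frac{a_p^\T x^\star}{a_p^\T a_p}\,a_p=\sum_{p:\,a_p\ne0}\frac{\beta_p}{a_p^\T a_p}\,a_p .
\]
Line~\ref{line:x} accumulates the $k$th coordinate of this sum.
\end{proof}

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:orth} runs in $\mathcal{O}(n^2)$ time steps with 1-Hop communication.
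\end{lemma}
\begin{proof}
In phase $p$, node $v_p$ announces its $n+1$ numbers in consecutive steps. Every other node picks a neighbor that it hears first in this phase, and repeats that neighbor's numbers with a delay of one step. A node at distance $r\le n-1$ from $v_p$ then has the $j$th number at step $j+r$, so the broadcast ends by step $2n$. The updates take $\mathcal{O}(n)$ operations at each node. Hence each of the $n$ phases fits in a fixed slot of $\mathcal{O}(n)$ time steps.
\end{proof}

Lemmas~\ref{lem:correct} and~\ref{lem:time} prove Theorem~\ref{thm:one}.

\section{Distributed R-Hop SDD Solver}
We turn to Theorem~2 of~\cite{TBJ}. The nodes are now also given $\kappa$. The algorithms of~\cite{TBJ} need the same information, because they take as input a chain length computed from $\kappa$.

\begin{theorem}\label{thm:two}
Let $Mx=b$ be a consistent SDD system, and suppose the nodes are given $\kappa$ and $\epsilon\in(0,\frac12]$. In the model of Section~\ref{sec:def}, a deterministic algorithm with 1-Hop communication computes an $\epsilon$-close solution in
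\[
\mathcal{O}\Big(\min\Big\{n^2,\ \dm\kappa\log\frac1\epsilon\Big\}\Big)
\]
time steps. For every integer $R\ge1$, this is $\mathcal{O}\big((\frac{\alpha\kappa}{R}+\alpha R\dm)\log\frac1\epsilon\big)$.
\end{theorem}

The bound for Laplacians in~\cite[Corollary~1]{TBJ} follows from Theorem~\ref{thm:one} alone.

\begin{corollary}\label{cor:lap}
Let $M$ be the Laplacian of a graph with edge weights between $W_{\min}>0$ and $W_{\max}$, and let $b$ lie in its range. For $1\le R\le n$ and $\epsilon\in(0,\frac12]$, Algorithm~\ref{alg:orth} solves $Mx=b$ with R-Hop communication in $\mathcal{O}\big(\frac{n^3\alpha}{R}\frac{W_{\max}}{W_{\min}}\log\frac1\epsilon\big)$ time steps.
\end{corollary}
\begin{proof}
By (\ref{eq:alpha}) we have $\alpha\ge R$, so the stated expression is at least $n^3$. The algorithm takes $\mathcal{O}(n^2)$ steps.
\end{proof}

The range of $R$ is left implicit in~\cite{TBJ}. Values above $n$ allow no additional communication, and the corollary needs some upper limit because its bound tends to zero as $R\to\infty$.

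\subsection{``Iterative'' 1-Hop Solver}
Algorithm~\ref{alg:jac} is the damped Jacobi iteration $y^{(t)}=y^{(t-1)}+\frac12D^{-1}(b-My^{(t-1)})$, run for
\[
q=\Big\lceil4\kappa\ln\frac1\epsilon\Big\rceil=\mathcal{O}\Big(\kappa\log\frac1\epsilon\Big)
\]
sweeps.

\begin{algorithm}[ht]
\caption{JacobiSolve, at node $v_k$}\label{alg:jac}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $y_k^{(0)}\gets0$
\For{sweep $t=1$ to $q$}
  \State announce $y_k^{(t-1)}$, and read $y_j^{(t-1)}$ from every neighbor $v_j$, waiting if necessary
  \State $y_k^{(t)}\gets y_k^{(t-1)}+\dfrac{1}{2M_{kk}}\Big(b_k-\sum_{j:\,M_{kj}\ne0}M_{kj}\,y_j^{(t-1)}\Big)$
\EndFor
\State \textbf{return} $y_k^{(q)}$
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Analysis of Algorithm~\ref{alg:jac}:} Each sweep reduces the error by a fixed factor.

\begin{lemma}\label{lem:jac}
Algorithm~\ref{alg:jac} returns an $\epsilon$-close solution in $\mathcal{O}(q\dm)$ time steps.
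\end{lemma}
\begin{proof}
Let $u=x^\star-y^{(t-1)}$ and $r=Mu$. The next error is $u'=u-\frac12D^{-1}r$. Applying parts (1), (2) and (3) of Lemma~\ref{lem:basic} in this order,
\begin{align*}
\|u'\|_M^2&=\|u\|_M^2-r^\T D^{-1}r+\tfrac14(D^{-1}r)^\T M(D^{-1}r)\\
&\le\|u\|_M^2-\tfrac12r^\T D^{-1}r
\;\le\;\|u\|_M^2-\frac{u^\T M^2u}{2\lambda_{\max}}
\;\le\;\Big(1-\frac1{2\kappa}\Big)\|u\|_M^2 .
\end{align*}
The initial error is $x^\star$, so
\[
\|x^\star-y^{(q)}\|_M^2\le e^{-q/(2\kappa)}\|x^\star\|_M^2\le\epsilon^2\|x^\star\|_M^2.
\]
Once all nodes have finished one sweep, they all finish the next within $\mathcal{O}(\dm)$ time steps.
\end{proof}

\subsection{Choice of the Solver}
The next lemma shows that (\ref{eq:hop}) always pays for one of the two solvers.

\begin{lemma}\label{lem:choice}
For every integer $R\ge1$, we have $\displaystyle\min\{n^2,\dm\kappa\}\le\frac{\alpha\kappa}{R}+\alpha R\dm$.
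\end{lemma}
\begin{proof}
We use (\ref{eq:alpha}). If $R\dm\le n$, then $\alpha\ge R\dm$ and the first term is at least $\dm\kappa$. If $R\dm>n$, then $\alpha=n$ and the second term exceeds $n^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Run Algorithm~\ref{alg:jac} if $q\dm\le n^2$, and Algorithm~\ref{alg:orth} otherwise. (If $\dm$ is not given, the nodes can still make this choice within the same time bound; see the Appendix.) By Theorem~\ref{thm:one} and Lemma~\ref{lem:jac}, they obtain an $\epsilon$-close solution in $\mathcal{O}(\min\{n^2,q\dm\})$ time steps. This is the first bound. The second follows on multiplying Lemma~\ref{lem:choice} by $\log\frac1\epsilon\ge1$.
\end{proof}

\section{Discussion \& Conclusions}
Both theorems of~\cite{TBJ} follow from an orthogonal expansion, one descent inequality and a comparison of $R\dm$ with $n$. The argument removes the two logarithms from (\ref{eq:full}), and a single algorithm meets (\ref{eq:hop}) for all $R$ at once. It also allows singular matrices and off-diagonal entries of either sign.

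Two other routes deserve comparison. The first truncates the identity $(I-P)^{-1}=\prod_{i\ge0}(I+P^{2^i})$, with $P=D^{-1}A$, which motivates the chains of~\cite{PS}. This avoids the refinement stage. It still needs distributed matrix powers, and a spectral estimate for each of the two bounds. Our proof of (\ref{eq:full}) involves no eigenvalues at all.

The second route is Chebyshev iteration~\cite{Axelsson}, which, as we recall, is developed for distributed SDD systems in Tutunov's dissertation~\cite{Thesis}. Given bounds on the spectrum, it takes $\mathcal{O}(\dm\sqrt\kappa\log\frac1\epsilon)$ time steps. This improves on Lemma~\ref{lem:jac}, and it implies (\ref{eq:hop}) by the inequality of arithmetic and geometric means. However, it rests on estimates for Chebyshev polynomials, and its polynomial dependence on $\kappa$ does not give (\ref{eq:full}). Since orthogonalization supplies (\ref{eq:full}) in any case, the plain iteration is enough for (\ref{eq:hop}).

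Our aim has been a simple proof, and we do not claim the fastest distributed solver. Like those of~\cite{TBJ}, our bounds count exact arithmetic operations and say nothing about rounding errors or bit complexity.

\begin{thebibliography}{99}
\bibitem{Anag} I.~Anagnostides, C.~Lenzen, B.~Haeupler, G.~Zuzic, and T.~Gouleakis. Almost universally optimal distributed Laplacian solvers via low-congestion shortcuts. arXiv:2109.05151.
\bibitem{Axelsson} O.~Axelsson. \emph{Iterative Solution Methods}. Cambridge University Press, 1994.
\bibitem{BT} D.~P. Bertsekas and J.~N. Tsitsiklis. \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice-Hall, 1989.
\bibitem{Forster} S.~Forster, G.~Goranci, Y.~P. Liu, R.~Peng, X.~Sun, and M.~Ye. Minor sparsifiers and the distributed Laplacian paradigm. arXiv:2012.15675.
\bibitem{GLV} S.~Gade, J.~Liu, and N.~H. Vaidya. A private and finite-time algorithm for solving a distributed system of linear equations. arXiv:2004.04680.
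\bibitem{ISS} I.~C.~F. Ipsen, Y.~Saad, and M.~H. Schultz. Complexity of dense-linear-system solution on a multiprocessor ring. \emph{Linear Algebra Appl.}, 77:205--239, 1986.
\bibitem{KOSZ} J.~A. Kelner, L.~Orecchia, A.~Sidford, and Z.~A. Zhu. A simple, combinatorial algorithm for solving SDD systems in nearly-linear time. arXiv:1301.6628.
\bibitem{KMP} I.~Koutis, G.~L. Miller, and R.~Peng. Approaching optimality for solving SDD systems. arXiv:1003.2958.
\bibitem{OW} D.~P. O'Leary and P.~Whitman. Parallel QR factorization by Householder and modified Gram--Schmidt algorithms. \emph{Parallel Computing}, 16(1):99--112, 1990.
\bibitem{PS} R.~Peng and D.~A. Spielman. An efficient parallel solver for SDD linear systems. arXiv:1311.3286.
\bibitem{Polyak} B.~T. Polyak. Gradient methods for the minimisation of functionals. \emph{USSR Comput. Math. Math. Phys.}, 3(4):864--878, 1963.
\bibitem{ST} D.~A. Spielman and S.-H. Teng. Nearly-linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. arXiv:cs/0607105.
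\bibitem{Thesis} R.~Tutunov. \emph{Fully Distributed and Mixed Symmetric Diagonal Dominant Solvers for Large Scale Optimization}. PhD thesis, University of Pennsylvania, 2017.
\bibitem{TBJ} R.~Tutunov, H.~Bou Ammar, and A.~Jadbabaie. A fast distributed solver for symmetric diagonally dominant linear equations. arXiv:1502.03158.
\bibitem{TBJ2} R.~Tutunov, H.~Bou Ammar, and A.~Jadbabaie. Distributed SDDM solvers: Theory \& applications. arXiv:1508.04096.
\end{thebibliography}

\section*{Appendix}
Two routine points were deferred from the main text.

\medskip
\noindent\textbf{Unknown maximal degree.} Neither solver uses $\dm$; only the choice between them does. If $q\le n$, then $q\dm\le n^2$ holds automatically, and the nodes run Algorithm~\ref{alg:jac}. If $q>n$, each node starts from its own degree and performs $n$ sweeps, each time replacing its value by the largest among its own and its neighbors' values. Every node then holds $\dm$ by time $Cn\dm$, for an absolute constant $C$, and all nodes start the chosen solver at that time. The extra cost is within the bound, since $n\dm\le\min\{n^2,q\dm\}$.

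\medskip
\noindent\textbf{Disconnected graphs.} If $\G$ is disconnected, $M$ has one diagonal block for each component. An isolated node outputs $b_k/M_{kk}$, or $0$ if $M_{kk}=0$. Every other component solves its own block, using the same $n$ and $q$ and its own maximal degree. In Algorithm~\ref{alg:orth} it stays idle during the phases of nodes outside it. The eigenvalues of a block are eigenvalues of $M$, so its condition number is at most $\kappa$, and the proofs above apply to it. Finally, $\|x^\star-\tilde x\|_M^2$ and $\|x^\star\|_M^2$ are sums over the blocks, so $\epsilon$-close solutions of the blocks form an $\epsilon$-close solution of the whole system.

\end{document}
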